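# Backpropagation Through Time by Self-Interested Reinforcement Learning Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network is normally trained by storing its activity and passing errors through the stored sequence in reverse. Local rules usually avoid this replay by dropping part of the gradient, or by accepting noise that grows with the network. We show that a known local rule can avoid both compromises. In Weight Maximization with eligibility traces, each unit runs REINFORCE, is rewarded for the growth of its outgoing weights, and keeps one decaying trace per synapse. We prove that in a recurrent network of $n$ units with weights of order $1/n$, this rule computes backpropagation through time. Long lags receive an explicit discount that disappears as the traces lengthen, and the remaining error vanishes for large $n$ and small step size. The result holds online and in any environment. We then determine how slow the rewards can be. In a multi-layer network whose units have $n$ inputs, noisy rewards blurred over $\tau$ steps reproduce a moving sum of backpropagation gradients, with error $O(1/\sqrt n)$ in any fixed direction, for all $\tau\le n$. This threshold is optimal: for $\tau\gg n$, every gradient estimator with such slow feedback loses a factor of order at least $\tau/n$.

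## 1 Introduction

*Backpropagation through time* (BPTT) (Werbos 1990) computes the gradient of a recurrent network by unrolling it. Three of its requirements are hard to meet in a biological network. First, past activity must be stored and revisited in reverse order. Second, errors must travel backward through the forward weights. Third, each error must meet the activity of the time step it belongs to. Chemical signals moving backward along axons could satisfy the second requirement (Harris 2008), but they are usually dismissed as too slow (Lillicrap et al. 2016).

*Weight Maximization* (Chung 2022) uses a backward signal of this kind. Each hidden unit is a reinforcement learning agent whose reward is the change in the norm of its outgoing weights. Chung showed that, in a feedforward network, the expected update approximates the gradient when each reward is paired with the action that earned it. Since synapses change slowly, he also proposed a variant with eligibility traces, for which no guarantee was given. There is reason to doubt this variant. A trace adds many time steps together, and the confusion can compound at each synapse that the reward crosses. Ralambomihanta et al. (2025) observed such degradation for backpropagation with exponential traces.

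We prove that a wide network undoes the confusion. The exploration noise of the population at one time step is almost orthogonal to its activity at every other step. Both the traces and the rewards of Weight Maximization contain this noise. When a unit sums the changes of its outgoing weights, each error therefore selects the part of the traces that belongs to its own time step. In a recurrent network, the circulating rewards then revisit the past in reverse order, although no unit stores a sequence.

Our contributions are the following:

- We prove that Weight Maximization with eligibility traces computes discounted BPTT while the weights are changing, with no assumption on the environment beyond boundedness (Theorem 1). The step size need not decrease as the network grows.
- For networks with fading memory, we obtain the exact, untruncated gradient in the limit (Corollary 1).
- For multi-layer networks, we show that rewards may be spread over as many time steps as a unit has inputs, even when every synapse has its own unknown delay (Theorem 2).
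- We show that this threshold cannot be improved, either for Weight Maximization or for any other gradient estimator with equally slow feedback (Theorem 3).

## 2 Notation

We write $\operatorname{avg}$ for an arithmetic mean. For arrays of the same shape, $\langle\phi,\phi'\rangle$ is the mean of their entrywise product, and $\|\phi\|^2=\langle\phi,\phi\rangle$. We write $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|_{\rm op}$ for the matrix norm it induces, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The sigmoid function is $\sigma$, and $*$ denotes convolution.

The recurrent network has $n\ge2$ hidden Bernoulli-logistic units and one output unit $o$. At time $t\ge0$ it receives an observation $x(t)\in[-1,1]^n$. Let $Y(t)=(H(t-1),x(t))$, with $H(-1)=0$. Given the history $\mathcal F_t$ up to this point, the hidden activations $H_j(t)\in\{0,1\}$ are drawn independently, with

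$$a(t)=\tfrac1nW(t)Y(t),\qquad \Pr(H_j(t)=1\mid\mathcal F_t)=p_j(t)=\sigma(a_j(t)).$$

Here $W$ is an $n\times2n$ matrix with entries $w_{ji}$, and $W_{\rm rec}$ denotes its first $n$ columns. The action $A_t\in\{0,1\}$ equals $1$ with probability $p_o(t)=\sigma(\operatorname{avg}_iw_{oi}(t)H_i(t))$. The *exploration noise* is $\xi_j=H_j-p_j$, and $\xi_o(t)=A_t-p_o(t)$.

The environment then returns the next observation and a signal $\delta_t\in[-1,1]$, such as a reward or a scaled TD error. Both may depend on the history in any way.

All weights lie in $[-B,B]$, where $B\ge1$. The factor $1/n$ is the mean-field scaling (Mei, Montanari, and Nguyen 2018), and it gives the small outgoing weights that Chung's alignment theorem calls for. Any sigmoid network can be put in this form by replacing each unit and each input with a population of copies. Independent random weights of effective size $1/\sqrt n$ are not covered.

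Let $e_t=\delta_t\xi_o(t)$, $D(t)=\operatorname{diag}\sigma'(a(t))$, and $J(t)=\frac1nW_{\rm rec}(t)^TD(t)$. The *BPTT term of lag $r$* is

$$g^{(r)}(t)=e_t\,D(t-r)\,J(t-r+1)\cdots J(t)\,w_o(t)\,Y(t-r)^T\qquad(0\le r\le t),\tag{1}$$

and it is zero for $r>t$. The sum over $r$ is the straight-through BPTT update (Bengio, Léonard, and Courville 2013).

The *rate network* has the same weights and observations, but its hidden units output $\bar H_j=\sigma(\bar a_j)$ deterministically. We mark its quantities with a bar and call its policy $\bar\pi_t$. By the chain rule, its BPTT terms add up to an exact gradient:

$$\bar g(t):=\sum_r\bar g^{(r)}(t)=n^2\,\delta_t\sum_{s\le t}\nabla_{W(s)}\log\bar\pi_t(A_t).$$

## 3 Algorithm

Fix an integer $\tau\ge1$ and let $\lambda=e^{-1/\tau}$. The output unit applies REINFORCE (Williams 1992) with $\delta_t$, and each hidden unit applies it with its own reward $G_j$ and a trace:

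$$\Delta w_{oi}(t)=e_tH_i(t),\qquad z_{ji}(t)=\lambda z_{ji}(t-1)+\xi_j(t)Y_i(t),\qquad\Delta w_{ji}(t)=G_j(t)z_{ji}(t).\tag{2}$$

The reward of unit $i$ is the growth $m_i$ of its outgoing weights, received through a delay kernel $k$:

$$m_i(t)=w_{oi}(t)\Delta w_{oi}(t)+\operatorname{avg}_jw_{ji}(t)\Delta w_{ji}(t),\qquad G_i(t)=\sum_{u\ge1}k(u)\,m_i(t-u).\tag{3}$$

Traces and updates are zero at negative times. Each weight is replaced by $w+\alpha\Delta w$, clipped to $[-B,B]$. The kernel $k$ is any probability distribution on $\{1,\dots,\tau\}$, and we denote its mean by $\bar u$.

Up to the scale of the step sizes, this is Algorithm 2 of Chung (2022), extended to cycles and general delays and simplified in two ways. The output unit has no trace, and traces are not shifted by the distance to the output, so units need not know that distance. Hidden units never see $\delta_t$.

To see why the rule might compute BPTT, take $k(1)=1$, hold the weights fixed, and follow one error $e_t$.

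1. At time $t+1$, unit $j$ receives $e_tw_{oj}H_j(t)$. This is its backpropagated error for time $t$, multiplied by its activation at time $t$.
2. This reward multiplies the trace $z_{ji}$, which contains $\xi_j(s)H_i(s-1)$ for every past $s$. At a single synapse, most of the product comes from the wrong times.
3. Unit $i$ receives an average over $j$. If $\xi_j(s)H_j(t)$ averages to zero for $s\ne t$, what remains is $\lambda e_t[J(t)w_o]_iH_i(t-1)$. This has the form of step 1, one time step earlier, so the process repeats.

Step 3 needs care, because later activity depends on earlier noise through both the network and the environment. The following lemma handles this dependence.

**Lemma 1.** *Fix $s,s'\ge0$ and $\theta\ge1$, and let $c\in[-B^2,B^2]^n$ be $\mathcal F_{\min(s,s')}$-measurable. With probability at least $1-3e^{-\theta^2}$,*

$$\Big|\operatorname{avg}_jc_j\big(\xi_j(s)H_j(s')-\mathbf 1_{s=s'}\,\sigma'(a_j(s))\big)\Big|\le C\Big(\frac\theta{\sqrt n}+|W(s')-W(s)|_\infty\Big),$$

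*where $C$ depends only on $B$.*

See Appendix A.1 for the proof.

### 3.1 Goal Alignment Through Time

The traces decay while an error is traveling, which discounts long lags. Let $U_0,U_1,\dots$ be independent with law $k$, let $V_m=U_0+\dots+U_m$, and define

$$\omega_r=\mathbb E\,\lambda^{\sum_{m=0}^r(V_m+m)}.$$

Jensen's inequality and $V_m\ge m+1$ give

$$e^{-\bar u(r+1)^2/\tau}\le\omega_r\le e^{-(r+1)^2/\tau}.\tag{4}$$

Lags much shorter than $\sqrt{\tau/\bar u}$ thus keep nearly their full weight. We also need a measure of how strongly BPTT itself amplifies errors.

**Definition 1.** The first $t$ steps of a run are *$\Gamma$-stable* if

$$1+\sum_{r=1}^{t-1}\lambda^{r(r-1)}\max_{0\le s<t-r}\|J(s+1)\cdots J(s+r)\|_{\rm op}\le\Gamma.$$

Since $\|J\|_{\rm op}\le B/4$, every run is stable with $\Gamma=\sum_{r\ge0}\lambda^{r(r-1)}(B/4)^r$, which is finite and independent of $n$. If gradients do not explode, meaning that the products are bounded by a constant, then $\Gamma=O(\sqrt\tau)$ suffices.

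**Theorem 1.** *There is a constant $C$, depending only on $B$, with the following property. Let $T,\Gamma\ge1$, and suppose that*

$$\epsilon:=\Gamma^2\tau^2\Big(\sqrt{\log(nT)/n}+\alpha\Gamma\tau^2\Big)\le1/C.$$

*Then, for any environment and any initial weights, with probability at least $1-1/n$,*

$$\operatorname{avg}_{j,i}\Big|\alpha\sum_{s<t}\Delta w_{ji}(s)-\alpha\sum_{s<t}\sum_{r\ge0}\omega_r\,g^{(r)}_{ji}(s)\Big|\le C(1+\alpha t)\sqrt\epsilon$$

*for every $t\le T$ such that the first $t$ steps are $\Gamma$-stable.*

See Appendix A.2 for the proof. BPTT needs on the order of $1/\alpha$ steps to move the weights by a constant. For small $\epsilon$, the theorem says that over such a period almost every individual synapse accumulates the update that BPTT prescribes along the same run.

The step size required for a given accuracy does not depend on $n$. In the same normalization, REINFORCE with a broadcast reward has the update $n\delta_tz_{ji}(t)$, whose noise grows with $n$.

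To reach the exact gradient, the network must also stay close to its rate network. We say that the first $t$ steps have *fading memory with horizon $\ell$* if

$$\|J(s+1)\cdots J(s+r)\|_{\rm op}\le Be^{-r/\ell}\qquad(s\ge0,\ s+r<t),$$

even when the matrices $D(\cdot)$ are replaced by arbitrary diagonal matrices with entries in $[0,1/4]$. For example, if $B<4$, every run has this property with $\ell=1/\log(4/B)$.

**Corollary 1.** *Let $\Gamma=B/(1-e^{-1/\ell})$. Theorem 1 holds with fading memory in place of stability, with $C$ depending on $B$ and $\ell$, and with the conclusion*

$$\operatorname{avg}_{j,i}\Big|\alpha\sum_{s<t}\big(\Delta w_{ji}(s)-\bar g_{ji}(s)\big)\Big|\le C(1+\alpha t)\big(\sqrt\epsilon+\bar u/\tau\big).$$

See Appendix A.3 for the proof. With $\bar u=1$, $\tau=\lceil n^{1/8}\rceil$, $\alpha=n^{-3/4}$ and $T=O(1/\alpha)$, the error is $O(n^{-1/8}\log^{1/4}n)$. We have not optimized these exponents. For multi-layer networks we can find the correct relation between $\tau$ and $n$, and we do so next.

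### 3.2 Weight Maximization with Slow Rewards

Consider a finite MDP with two actions, whose state chain under uniformly random actions is irreducible and aperiodic. Let $\delta_t\in[-1,1]$ be a fixed function of the transition $Z_t=(S_t,A_t,R_t,S_{t+1})$.

Layer $0$ of the network holds features of $S_t$ in $[-1,1]$, layers $1,\dots,L$ are hidden, and layer $L+1$ is the output unit. Consecutive layers are joined by a biregular bipartite graph, and every unit in layers $2,\dots,L+1$ has at least $n$ inputs. The layers may be much larger than $n$. The weights are fixed in $[-B,B]$, and

$$a_j(t)=\operatorname{avg}_{i:i\to j}w_{ji}H_i(t).$$

Backpropagation in the rate network gives

$$\beta_o=1,\qquad\beta_i=\sigma'(\bar a_i)\operatorname{avg}_{j:i\to j}w_{ji}\beta_j,\qquad\bar g_{ji}(t)=\bar e_t\,\beta_j(t)\bar H_i(t),$$

where $\bar e_t=\delta_t(A_t-\bar p_o(t))$. If $\phi$ is an array on the edges entering one layer, then $\langle\phi,\bar g(t)\rangle$, taken over those edges, is $\delta_t$ times the derivative of $\log\bar\pi_t(A_t)$ along $\phi$.

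We keep (2), with $Y_i(t)=H_i(t)$, and replace (3) by

$$G_i(t)=\nu_i(t)+\operatorname{avg}_{j:i\to j}\sum_uk_{ji}(u)\,w_{ji}\,\Delta w_{ji}(t-u).\tag{5}$$

The noise is $\nu_i(t)=\frac\varsigma\tau\sum_{u=1}^\tau N_i(t-u)$, where $0\le\varsigma\le B$ and the $N_i(\cdot)$ are independent standard Gaussians. The kernels $k_{ji}$ are drawn once, independently, with a common mean $k$. Noise and kernels are independent of each other and of the activity. Each kernel is supported on $\{1,\dots,3\tau\}$ and satisfies

$$|k_{ji}(u)|\le B/\tau,\qquad\sum_uk_{ji}(u)=0.\tag{6}$$

The first condition blurs each reward over about $\tau$ steps. The second subtracts a baseline, as is usual in REINFORCE. The main example is $k_{ji}(u)=\mu_{ji}(u)-\mu_{ji}(u-\tau)$, where $\mu_{ji}\le B/\tau$ is a distribution of delays on $\{1,\dots,2\tau\}$.

Define filters by $\kappa_{L+1}=\mathbf 1_{\{0\}}$ and $\kappa_l(u)=\lambda^u(k*\kappa_{l+1})(u)$. For a hidden layer, $|\kappa_l|=O(1/\tau)$, and taking generating functions gives

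$$\sum_u\kappa_l(u)=\prod_{r=1}^{L+1-l}\sum_uk(u)\lambda^{ru}.$$

In the main example, the $r$th factor lies between $e^{-2r}(1-e^{-r})$ and $1$. Each layer therefore has a positive gain of constant order, which can be absorbed in its step size.

**Theorem 2.** *Let $\tau\le n$ and $t\ge3L\tau$. For every hidden layer $l$ and every fixed array $\phi$ on the edges entering it,*

$$\Big\|\Big\langle\phi,\ \Delta w(t)-\sum_u\kappa_l(u)\,\bar g(t-u)\Big\rangle\Big\|_2\le\frac{C\|\phi\|}{\sqrt n},$$

*where $C$ depends only on $B$, $L$ and the MDP. Without the zero-sum condition in (6), the bound is $C\|\phi\|\sqrt{\tau/n}$.*

See Appendix A.4 for the proof. An average of $\tau$ backpropagation gradients typically has a sampling error of order $1/\sqrt\tau$, and the additional error is no larger in order. Slow rewards thus make use of all $\tau$ samples in a window. The statement concerns each fixed direction, and the instantaneous update of a single synapse remains noisy.

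### 3.3 Limits of Slow Rewards

One example shows that the condition $\tau=O(n)$ is necessary. The states are independent uniform signs, and the state is the only feature. The signal is $\delta_t=R_t=(2A_t-1)\chi_t$, where $\chi_t$ is an independently corrupted copy of $S_t$ with $\mathbb E[\chi_t\mid S_t]=\rho S_t$.

Each hidden layer has $n$ units, split into two equal halves, and consecutive layers are fully connected. First-layer weights are $0$. Weights between hidden layers are $1$ within corresponding halves and $0$ otherwise. The output weights, and the direction $\phi$ on the first layer, equal $+1$ on the first half and $-1$ on the second. Then $\bar p_o=1/2$ and

$$\langle\phi,\bar g(t)\rangle=\tfrac12\beta\chi_tS_t,$$

where $\beta\in(0,1]$ depends only on $L$. Averaging $T$ steps of backpropagation estimates the gradient $\beta\rho/2$ with mean squared error at most $\beta^2/(4T)$.

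**Theorem 3.** *In this example the following hold.*

*(a) Let $\rho=0$, $\tau\ge2L$ and $t\ge(3L+1)\tau$, and let every synapse use the kernel $k$. For an absolute constant $c>0$,*

$$\mathbb E\langle\phi,\Delta w(t)\rangle^2\ge\Big(\frac{c\tau}n\Big)^L\,\mathbb E\Big\langle\phi,\sum_u\kappa_1(u)\bar g(t-u)\Big\rangle^2.$$

*(b) Let $S$, $R$ and $\Omega$ collect the states, the rewards, and the hidden activations and actions of $T$ steps. Let $\mathcal M$ be any feedback computed from $(\Omega,R)$ and independent randomness, without knowledge of $\rho$. Put $I=I(\mathcal M;R\mid\Omega)$, in nats. Every estimate of $\beta\rho/2$ based on $(S,\Omega,\mathcal M)$ has mean squared error at least $\beta^2/(128(1+I))$ for some $\rho$.*

See Appendix A.5 for the proof. If each unit of the last hidden layer receives $O(1)$ nats per $\tau$ steps, then $I=O(nT/\tau)$ for $T\ge\tau$. Part (b) then gives a loss of $\Omega(\tau/n)$ relative to backpropagation, even for hidden units with clocks, unlimited memory, and free communication among themselves.

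Theorem 2 includes rules that obey this limit. Take $\mu$ uniform on $\{1,\dots,\tau\}$, $k_0=\mu-\mu(\cdot-\tau)$, $k=\mu*k_0$ and $\varsigma=1$. The last hidden layer then depends on the rewards only through $k_0*m_i+N_i$, where $m_i=w_{oi}\Delta w_{oi}$. In the example, $m_i$ is centered, bounded by $1$, and independent over time, so $k_0*m_i$ has variance at most $2/\tau$. The Gaussian capacity formula gives $I\le nT/\tau$.

## 4 Related Work

Treating neurons as self-interested agents goes back to Klopf (1982). The bucket brigade (Holland 1985) and its version for recurrent networks (Schmidhuber 1989) pass credit backward by local payments, without computing a gradient. Chung (2023) removed the bias of Weight Maximization by importance sampling. Chung and Du (2026) scaled the rule to deep networks, pairing each reward with buffered activity from a known number of steps earlier, and also tested traces experimentally. These three papers on Weight Maximization concern feedforward networks.

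Real-time recurrent learning (Williams and Zipser 1989) is exact and online but not local. Its randomized approximations (Tallec and Ollivier 2018; Mujika, Meier, and Steger 2018) trade computation against variance. RFLO (Murray 2019) and e-prop (Bellec et al. 2020) are local but drop paths through other neurons, which ModProp (Liu et al. 2022) restores approximately. Exact local gradients are known for independent recurrent modules (Zucchet et al. 2023), and for Hamiltonian dynamics with a second phase that reverses the inputs (Dauphin and Pourcel 2026). We know of no earlier proof that one trace per synapse and one local reward per unit recover the terms (1) at every lag, with a step size independent of the width.

Slow axonal signals were proposed as carriers of credit by Harris (2008) and by Fan and Mysore (2024). The work closest to Theorem 2 is that of Ralambomihanta et al. (2025), who sharpen the timing of traces using a cascade of states at each synapse. Their traces accumulate the derivative of the activation function. The traces in (2) accumulate the exploration noise, which is what allows the population to separate time steps.

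Storing a sequence in a sum of outer products is classical (Amari 1972), and decaying sums of this kind appear as fast weights (Ba et al. 2016). Separating superposed messages by random codes is the principle of spread-spectrum communication. Lillicrap and Santoro (2019) discuss memory retrieval as a route to temporal credit assignment. Our observation is that the traces of REINFORCE already form such a memory, and that the rewards of Weight Maximization read it. Theorem 3(b) applies the argument of Hadar et al. (2019) for estimating a correlation with limited communication.

## 5 Future Work and Conclusion

The width required by Theorem 1 is a large polynomial in the horizon even when gradients do not explode. We do not know whether the linear relation of Theorem 2 extends to recurrent networks. Theorems 2 and 3 concern gradient estimation at fixed weights, and all our results use the mean-field scaling. We report no experiments, and our constants are too crude to support quantitative claims about cortex.

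Within these limits, units that seek only to enlarge their outgoing weights assign credit through time as BPTT does. They need no stored sequence and no backward phase, and in multi-layer networks their rewards can be as slow as their inputs are numerous.

## A. Proof

The constant $C$ may change from line to line and has the dependence stated in the result being proved. We often use $\sum_{u\ge0}\lambda^u\le2\tau$ and $\sum_{u\ge0}u\lambda^u\le4\tau^2$.

### A.1 Proof of Lemma 1

Suppose first that $s'\le s$. Given $\mathcal F_s$, the summands are independent, bounded and centered, because $\mathbb E[\xi_j(s)H_j(s)\mid\mathcal F_s]=\sigma'(a_j(s))$. Hoeffding's inequality gives the claim.

Now let $s'>s$, and write $H_j(s')=\xi_j(s')+p_j(s')$. Hoeffding's inequality given $\mathcal F_{s'}$ bounds the contribution of $\xi_j(s')$ by $C\theta/\sqrt n$, except with probability $2e^{-\theta^2}$.

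Let $W_j$ be row $j$ of $W(s)$. Then $p_j(s')$ is within $|W(s')-W(s)|_\infty$ of $\sigma(W_j\cdot Y(s')/n)$. We take a supremum over all possible values of $Y(s')$, so it suffices to bound

$$\Xi=\sup_{y\in[-1,1]^{2n}}\big|\operatorname{avg}_jc_j\xi_j(s)\,\sigma(W_j\cdot y/n)\big|.$$

Condition on $\mathcal F_s$, and let $\varepsilon_j$ be independent uniform signs. The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) states that

$$\mathbb E\sup_{a\in\mathcal A}\Big|\sum_j\varepsilon_j\varphi_j(a_j)\Big|\le2\,\mathbb E\sup_{a\in\mathcal A}\Big|\sum_j\varepsilon_ja_j\Big|$$

for bounded $\mathcal A\subset\mathbb R^n$ and $1$-Lipschitz functions with $\varphi_j(0)=0$. We symmetrize and apply it, given $\xi(s)$, to $\varphi_j(a)=c_j\xi_j(s)(\sigma(a)-\frac12)/B^2$. The constant $\frac12$ contributes at most $C/\sqrt n$. Hence

$$\mathbb E\,\Xi\le\frac C{\sqrt n}+C\,\mathbb E\sup_y\big|\operatorname{avg}_j\varepsilon_jW_j\cdot y/n\big|=\frac C{\sqrt n}+\frac Cn\sum_{i=1}^{2n}\mathbb E\big|\operatorname{avg}_j\varepsilon_jw_{ji}(s)\big|\le\frac C{\sqrt n}.$$

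Changing one $\xi_j(s)$ changes $\Xi$ by at most $B^2/n$. McDiarmid's inequality gives $\Xi\le C\theta/\sqrt n$, except with probability $e^{-\theta^2}$. ∎

### A.2 Proof of Theorem 1

Put $\epsilon_0=\sqrt{\log(nT)/n}$, $M=2B\Gamma$ and $\gamma=3\alpha M\tau$. Then

$$M\tau^2(\epsilon_0+\gamma\tau)\le C\epsilon/\Gamma.\tag{7}$$

**Step 1: an exact expansion.** Substituting (2) into (3) gives $G_i(t)=\sum_{s=0}^tH_i(s)q_i(t,s)$, where

$$q_i(t,s)=k(t-s)e_sw_{oi}(s)+\sum_{s<t'<t}k(t-t')\lambda^{t'-s-1}\operatorname{avg}_jw_{ji}(t')\,\xi_j(s+1)\,G_j(t').\tag{8}$$

**Step 2: the ideal recursion.** For vectors $F(t,s)$ with $0\le s\le t$, let $y=\mathcal SF$ solve

$$y(t,s)=F(t,s)+\sum_{s<t'<t}k(t-t')\lambda^{t'-s-1}J(s+1)\,y(t',s+1).$$

Unrolling gives

$$y(t,s)=\sum_{r\ge0}\ \sum_{t=t_0>\dots>t_r\ge s+r}\ \prod_{m=1}^r\Big[k(t_{m-1}-t_m)\lambda^{t_m-s-m}\Big]\,J(s+1)\cdots J(s+r)\,F(t_r,s+r).\tag{9}$$

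Since $t_m-s-m\ge2(r-m)$, the powers of $\lambda$ multiply to at most $\lambda^{r(r-1)}$. Write $|F|_t=\max_{t'\le t}\sum_s|F(t',s)|_\infty$. As $k$ has total mass one, stability of the first $t$ steps implies

$$|\mathcal SF|_t\le\Gamma|F|_t.\tag{10}$$

Let $F_0(t,s)=k(t-s)e_sw_o(s)$ and $q^*=\mathcal SF_0$. Define

$$\Delta^*(t)=\sum_{s\le t}\lambda^{t-s}D(s)\,q^*(t,s)\,Y(s)^T.$$

Under stability, (10) gives $|q^*|_t\le B\Gamma$ and $|\Delta^*(t)|_\infty\le B\Gamma$. Substituting $V_m=t_{r-m}-(s+r)$ in (9) gives

$$\Delta^*(t)=\sum_{r,v}K_r(v)\,g^{(r)}(t-v),\qquad K_r(v)=\mathbb E\Big[\lambda^{\sum_{m=0}^r(V_m+m)}\mathbf 1_{V_r=v}\Big].\tag{11}$$

In particular, $\sum_vK_r(v)=\omega_r$.

**Step 3: a good event.** Let $\Phi(t)=\alpha\sum_{s<t}(\Delta W(s)-\Delta^*(s))$, and let $\phi(t)$ be $\Phi(t)$ with its entries clipped to $[-1,1]$. Both are $\mathcal F_t$-measurable.

A *column* will mean a column of $W$ or of $\phi$, and a *row* will mean $w_o$ or a row of $W_{\rm rec}$. Apply Lemma 1 to all $s,s'<T$ and to all entrywise products of a column and a row, both taken at time $\min(s,s')$. There are at most $4n(n+1)T^2$ cases. With $\theta=C\sqrt{\log(nT)}$, all the bounds hold together with probability at least $1-1/(2n)$. The remaining steps are deterministic on this event.

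**Step 4: induction on time.** Fix $t^*\le T$ such that the first $t^*$ steps are stable. We claim that for $t<t^*$,

$$|G(t)|_\infty\le M,\qquad|\langle\phi(t),\Delta W(t)-\Delta^*(t)\rangle|\le C\epsilon.\tag{12}$$

Assume the first bound at all times before $t$. Since $|z_{ji}|\le2\tau$, every weight and every entry of $\phi$ moves by at most $\gamma$ per step up to time $t$.

For $s\le t$ and a column $b$ at time $t$, define

$$E_b(t,s)=\operatorname{avg}_jb_j\big[\xi_j(s)G_j(t)-\sigma'(a_j(s))q_j(t,s)\big].$$

By Step 1,

$$E_b(t,s)=\sum_{s'\le t}\operatorname{avg}_jb_j\,q_j(t,s')\big[\xi_j(s)H_j(s')-\mathbf 1_{s=s'}\sigma'(a_j(s))\big].$$

By (8), the vector $q(t,s')$ is a linear combination of rows taken at times in $[s',t]$. Since $k$ is supported on $\{1,\dots,\tau\}$, the absolute values of the coefficients sum to at most

$$k(t-s')+M\sum_{s'<t'<t}k(t-t')\lambda^{t'-s'-1}\le CM\lambda^{t-s'}.$$

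The coefficients depend on the noise, but the good event controls each row separately, so this dependence is harmless. Moving the column and a row back to time $\min(s,s')$ costs at most $C\gamma((t-s)+(t-s'))$. The last term in Lemma 1 has the same bound. Summing over $s'$ gives

$$|E_b(t,s)|\le CM\tau\big(\epsilon_0+\gamma(t-s+\tau)\big).$$

Together with (7), this implies

$$\sum_{s\le t}\lambda^{t-s}\max_b|E_b(t,s)|\le C\epsilon/\Gamma.\tag{13}$$

The same argument applies at every earlier time.

Now consider the average over $j$ in (8). With $b$ equal to column $i$ of $W(t')$, it equals

$$[J(s+1)q(t',s+1)]_i+E_b(t',s+1)$$

up to the error of replacing $W(t')$ by $W(s+1)$. This error is at most $CM\gamma(t'-s-1)$, since $|q(t',s+1)|_\infty\le CM$. By (7) and (13), it follows that $q=\mathcal S(F_0+F_1)$ with $|F_1|_t\le C\epsilon/\Gamma$. Then (10) yields

$$|q-q^*|_t\le C\epsilon.\tag{14}$$

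If $C\epsilon\le1$, we obtain $|G(t)|_\infty\le|q|_t\le B\Gamma+1\le M$. Moreover,

$$\langle\phi(t),\Delta W(t)\rangle=\operatorname{avg}_i\sum_{s\le t}\lambda^{t-s}Y_i(s)\operatorname{avg}_j\phi_{ji}(t)\,\xi_j(s)\,G_j(t).$$

Applying (13) to the columns of $\phi(t)$, and then (14), proves the second bound in (12). Only the first bound was used as an induction hypothesis, so the constants do not grow with $t$.

**Step 5: from one direction to individual synapses.** Let $\psi(x)=\max_{|y|\le1}(xy-y^2/2)$. Its derivative is the clipping function, so $\psi(x+d)\le\psi(x)+\psi'(x)d+d^2/2$. By (12), for $t\le t^*$,

$$\operatorname{avg}_{j,i}\psi(\Phi_{ji}(t))\le C\alpha t\epsilon+t\gamma^2/2\le C\alpha t\epsilon.$$

The definition of $\psi$ gives $|x|\le\psi(x)/\sqrt\epsilon+\sqrt\epsilon/2$. Therefore $\operatorname{avg}_{j,i}|\Phi_{ji}(t)|\le C(1+\alpha t)\sqrt\epsilon$.

It remains to remove the delay $v$ from (11). We have $\sum_vvK_r(v)\le\lambda^{r^2}\mathbb E[V_r\lambda^{V_r}]\le\tau\lambda^{r^2}$. Hence

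$$\Big|\sum_{s<t}\Delta^*(s)-\sum_{s<t}\sum_r\omega_rg^{(r)}(s)\Big|_\infty\le\sum_r\tau\lambda^{r^2}\max_{s<t}|g^{(r)}(s)|_\infty\le B\Gamma\tau.$$

Since $\alpha\Gamma\tau\le\epsilon$, the theorem follows. ∎

### A.3 Proof of Corollary 1

Fading memory implies $\Gamma$-stability. Define $\bar\Delta(t)$ by (11) with $\bar g^{(r)}$ in place of $g^{(r)}$, so that $|\bar\Delta(t)|_\infty\le B\Gamma$. Repeat A.2 with $\bar\Delta$ in place of $\Delta^*$ in the definition of $\Phi$. Step 4 still gives (12). To apply Step 5, it suffices to show that

$$|\langle\phi(t),\Delta^*(t)-\bar\Delta(t)\rangle|\le C\epsilon.\tag{15}$$

Add to the good event the bounds $|\operatorname{avg}_ib_i\xi_i(s)|\le C\epsilon_0$ for all $s<T$, where $b$ is $w_o(s)$ or the recurrent part of a row of $W(s)$ or $\phi(s)$. By Hoeffding's inequality, this costs probability at most $1/(2n)$.

Let $d(s)=a(s)-\bar a(s)$, so $d(0)=0$. The mean value theorem gives

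$$d(s+1)=\tfrac1nW_{\rm rec}(s+1)\,\xi(s)+\tfrac1nW_{\rm rec}(s+1)\,\tilde D(s)\,d(s),$$

where $\tilde D(s)$ is diagonal with entries in $[0,1/4]$. The first term has entries of size at most $C(\epsilon_0+\gamma)\le C\epsilon$. By transposition, fading memory bounds the $\ell^1$ operator norm of a product of $r$ consecutive matrices $\frac1nW_{\rm rec}\tilde D$ by $Ce^{-r/\ell}$. Thus $\operatorname{avg}_j|d_j(s)|\le C\epsilon$, and consequently

$$|e_s-\bar e_s|+\operatorname{avg}_j|D_{jj}(s)-\bar D_{jj}(s)|+\|J(s)-\bar J(s)\|_{\rm op}\le C\epsilon.$$

If $K_r(v)>0$, then $v\le(r+1)\tau$. For $s=t-v-r$ and every $j$, we therefore have

$$\big|\operatorname{avg}_i\phi_{ji}(t)(Y_i(s)-\bar Y_i(s))\big|\le C\big(\epsilon+\gamma(v+r+1)\big)\le C(r+1)\epsilon.$$

Replacing the factors of (1) by their barred versions one at a time now gives

$$\big|\langle\phi(t),g^{(r)}(t-v)-\bar g^{(r)}(t-v)\rangle\big|\le C(r+1)e^{-r/\ell}\epsilon.$$

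Summing against $K_r(v)$ proves (15). Step 5 then gives the bound of Theorem 1 with $\bar g^{(r)}$ in place of $g^{(r)}$. Finally, by (4),

$$\sum_r(1-\omega_r)|\bar g^{(r)}(s)|_\infty\le C\sum_r\frac{\bar u(r+1)^2}\tau e^{-r/\ell}\le\frac{C\bar u}\tau.\qquad∎$$

### A.4 Proof of Theorem 2

Constants $C_p$ may also depend on $p\ge2$. We use three estimates.

First, if the variables $X_j$ are independent and centered given some $\sigma$-field, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_jX_j\Big\|_p\le C_p\Big(\sum_j\|X_j\|_p^2\Big)^{1/2}.\tag{16}$$

Second, $a_j=\bar a_j$ in layer $1$, and in higher layers $a_j-\bar a_j=\operatorname{avg}_iw_{ji}\xi_i+\operatorname{avg}_iw_{ji}(p_i-\bar H_i)$. Induction and (16) show that, given the state,

$$\|a_j-\bar a_j\|_p\le C_p/\sqrt n.\tag{17}$$

Third, for $|\varphi|\le1$ and finitely many deterministic coefficients $c_s$ with $\sum_{s\ge0}c_s=0$,

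$$\Big\|\sum_sc_s\varphi(Z_s)\Big\|_p\le C_p\Big(\sum_sc_s^2\Big)^{1/2}.\tag{18}$$

To see this, note that each action has probability at least $\sigma(-B)$, so the chain mixes at a geometric rate $\vartheta<1$ uniformly in the weights. The zero sum lets us subtract the stationary mean from $\varphi$. The Doob martingale of the sum then has $r$th increment at most $C\sum_{s\ge r}\vartheta^{s-r}|c_s|$, and its initial value obeys the bound for $r=0$. Azuma's inequality and Young's convolution inequality give (18).

**Step 1: short traces.** Let $r_1,\dots,r_L$ be independent, with $\Pr(r_l=r)=(1-e^{-1})e^{-r}$ for $r\ge0$. Set

$$\lambda_l(u)=(1-e^{-1})^{-1}\lambda^{u-r_l\tau}\,\mathbf 1\{r_l\tau\le u<(r_l+1)\tau\}.$$

Then $\mathbb E\lambda_l(u)=\lambda^u$. Each $\lambda_l$ takes values in $[0,2]$ and has $\tau$ nonzero values.

Use $\lambda_l(u)$ in place of $\lambda^u$ in the traces of layer $l$ and in the definition of $\kappa_l$. Call the resulting error in Theorem 2 $\mathcal E_{\mathbf r}$. It is affine in each $\lambda_l$ separately, so the original error is the average of $\mathcal E_{\mathbf r}$ over $\mathbf r$. Fix $\mathbf r$. Then $\mathcal E_{\mathbf r}$ involves hidden activations only from the last $T_{\mathbf r}=(\max_lr_l+1+3L)\tau$ steps.

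**Step 2: removing the dependence through the environment.** Let $P$ be the true law. Under a second law $Q$, the trajectory $(Z_s)$ has the same distribution, but the hidden activations are redrawn independently at each time given only the state.

On the trajectory and the activations in the window, $dP/dQ$ is the product over the window of the factors $\Pr(A_s\mid H(s))/\Pr(A_s\mid S_s)$. Under $Q$, given the trajectory, these factors are independent and have mean $1$. By (17), their second moments are at most $1+C_0/n$, where $C_0$ does not depend on $p$. The Cauchy–Schwarz inequality and $\tau\le n$ give

$$\|\mathcal E_{\mathbf r}\|_{L^p(P)}\le\exp\Big(\frac{C_0T_{\mathbf r}}{2p\tau}\Big)\|\mathcal E_{\mathbf r}\|_{L^{2p}(Q)}.$$

For $p=\max(2,C_0)$, the exponential has a bounded average over $\mathbf r$. It therefore suffices to prove $\|\mathcal E_{\mathbf r}\|_p\le C_p\|\phi\|/\sqrt n$ under $Q$, for all $p$ and uniformly in $\mathbf r$. We work under $Q$ from now on.

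**Step 3: induction on layers.** Let $\mathcal G_l$ be generated by the trajectory and by the activations, reward noise and outgoing kernels of the hidden units in layers at most $l$. Given $\mathcal G_{l-1}$, these data are independent across the units of layer $l$, and the activations are independent across time.

For a $\mathcal G_{l-1}$-measurable array $f_j(s)$ on layer $l$, define

$$[f]_p^2=\operatorname{avg}_j\max_s\|f_j(s)\|_p^2,\qquad\zeta_j=\sum_{s\le t}\lambda_l(t-s)\xi_j(s)f_j(s),$$

$$\Lambda_l(t,f)=\operatorname{avg}_jG_j(t)\zeta_j,\qquad\bar\Lambda_l(t,f)=\sum_s\kappa_l(t-s)\,\bar e_s\operatorname{avg}_j\beta_j(s)f_j(s).$$

For the output unit, let $\Lambda_{L+1}(t,f)=e_tf_o(t)$. We claim that for $t\ge3(L+1-l)\tau$,

$$\|\Lambda_l(t,f)-\bar\Lambda_l(t,f)\|_p\le C_p[f]_{2p}/\sqrt n.\tag{19}$$

For $l=L+1$, this follows from (17) and Hölder's inequality. Assume it for $l+1$, and put $F_j=\max_s\|f_j(s)\|_{2p}$. By (16) and conditional independence,

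$$\|\zeta_j\|_{2p}\le C_p\sqrt\tau F_j,\qquad\mathbb E[H_j(s)\zeta_j\mid\mathcal G_{l-1}]=\lambda_l(t-s)\,\sigma'(a_j(s))\,f_j(s).\tag{20}$$

For $j'$ in layer $l+1$, define the $\mathcal G_l$-measurable array

$$f^v_{j'}(s)=\operatorname{avg}_{j:j\to j'}\tau k_{j'j}(v)\,w_{j'j}H_j(s)\zeta_j.$$

By (5) and biregularity,

$$\Lambda_l(t,f)=\operatorname{avg}_j\nu_j(t)\zeta_j+\frac1\tau\sum_{v=1}^{3\tau}\Lambda_{l+1}(t-v,f^v).$$

Split $f^v_{j'}(s)$ into its mean given $\mathcal G_{l-1}$ and a centered average of at least $n$ conditionally independent terms. By (16) and (20),

$$\|f^v_{j'}(s)\|_{2p}\le C_p\big(1+\sqrt{\tau/n}\big)\big(\operatorname{avg}_{j:j\to j'}F_j^2\big)^{1/2}.$$

Since $\tau\le n$, we get $[f^v]_{2p}\le C_p[f]_{2p}$. By the induction hypothesis, we may replace $\Lambda_{l+1}$ by $\bar\Lambda_{l+1}$ within the error allowed in (19). The result is $\operatorname{avg}_j\zeta_j(\bar G_j+\nu_j(t))$, where

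$$\bar G_j=\operatorname{avg}_{j':j\to j'}w_{j'j}\sum_s(k_{j'j}*\kappa_{l+1})(t-s)\,\bar e_s\,\beta_{j'}(s)\,H_j(s).$$

Each filter $k_{j'j}*\kappa_{l+1}$ has sum zero, is bounded by $C/\tau$, and is supported in $[0,3(L+1-l)\tau]\subset[0,t]$. Condition on the kernels and write $H_j=\xi_j+(p_j-\bar H_j)+\bar H_j$. Applying (16), (17) and (18) to the three parts respectively gives

$$\|\bar G_j+\nu_j(t)\|_{2p}\le C_p/\sqrt\tau.\tag{21}$$

The products $\zeta_j(\bar G_j+\nu_j(t))$ thus have $L^p$ norm at most $C_pF_j$, and they are independent given $\mathcal G_{l-1}$. Layer $l$ has at least $n$ units. By (16), their average is within $C_p[f]_{2p}/\sqrt n$ of its conditional mean.

By (20) and $\mathbb Ek_{j'j}=k$, this conditional mean is $\bar\Lambda_l(t,f)$ with the factor $\sigma'(\bar a_j(s))$ of $\beta_j(s)$ replaced by $\sigma'(a_j(s))$. Since $\sum_u|\kappa_l(u)|\le C$, the estimate (17) bounds the difference by $C_p[f]_{2p}/\sqrt n$. This proves (19).

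**Step 4: conclusion.** Take $f_j(s)=\operatorname{avg}_{i:i\to j}\phi_{ji}H_i(s)$. Then $[f]_{2p}\le\|\phi\|$ and $\Lambda_l(t,f)=\langle\phi,\Delta w(t)\rangle$. Replacing $H_i$ by $\bar H_i$ turns $\bar\Lambda_l(t,f)$ into $\langle\phi,\sum_u\kappa_l(u)\bar g(t-u)\rangle$. This replacement changes nothing for $l=1$, and otherwise costs at most $C_p\|\phi\|/\sqrt n$ by (16) and (17).

The zero sum was used only in (21). Without it, the right side of (21) becomes $C_p$, and the same induction gives (19) with an additional factor $\sqrt\tau$. ∎

### A.5 Proof of Theorem 3

**(a)** The terms containing reward noise are linear in it, so they are uncorrelated with the remaining terms and can be dropped. For $\mathbf s=(s_1,\dots,s_{L+1})$, let

$$\Pi(\mathbf s)=n^{-L}\sum_{j_1,\dots,j_L}\phi_{j_1}w_{j_2j_1}\cdots w_{oj_L}\ \delta_{s_{L+1}}\prod_{l=1}^{L+1}\xi_{j_l}(s_l)H_{j_{l-1}}(s_l),$$

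where $j_0$ is the input and $j_{L+1}=o$. Expanding (2) and (5) gives $\langle\phi,\Delta w(t)\rangle=\sum_{\mathbf s}\mathcal K(\mathbf s)\Pi(\mathbf s)$, with

$$\mathcal K(\mathbf s)=\sum_{t=t_1>\dots>t_{L+1}=s_{L+1}}\ \prod_{l=1}^Lk(t_l-t_{l+1})\,\lambda^{t_l-s_l}\,\mathbf 1_{s_l\le t_l}.$$

Different time steps are independent in this example. Suppose that $\mathbf s$ has distinct entries and $\mathbf s'\ne\mathbf s$. Let $l$ be the largest index with $s_l\ne s'_l$. In each term of $\Pi(\mathbf s)\Pi(\mathbf s')$, time $s_l$ carries exactly one noise factor from layer $l$, and all other noise factors at that time come from lower layers. This factor is centered given the lower layers. For $l=L+1$, we use instead that $\delta\xi_o$ is centered, since $\rho=0$. Hence $\mathbb E[\Pi(\mathbf s)\Pi(\mathbf s')]=0$, and

$$\mathbb E\langle\phi,\Delta w(t)\rangle^2\ge\sum_{\mathbf s\text{ with distinct entries}}\mathcal K(\mathbf s)^2\,\mathbb E\,\Pi(\mathbf s)^2.$$

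For such $\mathbf s$, different paths $(j_1,\dots,j_L)$ give uncorrelated terms. There are $2(n/2)^L$ paths of weight $\pm1$. All preactivations lie in $[-1,1]$, so each factor $\xi H$ has second moment at least $\sigma'(1)\sigma(-1)$. Thus $\mathbb E\,\Pi(\mathbf s)^2\ge(c/n)^L$.

Fix $s=s_{L+1}$ with $\kappa_1(t-s)\ne0$, so that $s\ge\tau$. There are at least $(\tau/2)^L$ choices of distinct $s_1,\dots,s_L\in[s-\tau,s)$. For each of them,

$$|\mathcal K(\mathbf s)|=|\kappa_1(t-s)|\prod_{l=1}^L\lambda^{s-s_l}\ge e^{-L}|\kappa_1(t-s)|.$$

After decreasing $c$, the second moment is at least $(c\tau/n)^L\sum_u\kappa_1(u)^2$. The filtered backpropagation gradient has second moment $\frac14\beta^2\sum_u\kappa_1(u)^2$, and (a) follows.

**(b)** The first-layer weights are zero, so $\Omega$ is independent of $(S,\chi)$. Given $\Omega$, the sequences $R$ and $\chi$ determine each other. The law of $(\Omega,\chi,\mathcal M)$ does not depend on $\rho$, and hence neither does $I$.

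Let $P_\rho$ be the law of $(S,\Omega,\mathcal M)$. Under $P_0$, the states are independent of $(\Omega,\mathcal M)$. Therefore

$$\mathrm{KL}(P_\rho\,\|\,P_0)=I_\rho(S;\mathcal M\mid\Omega).$$

For a uniform sign $X$ and any random variable $U$,

$$I(X;U)=\sum_{r\ge1}\frac{\mathbb E\big[\mathbb E[X\mid U]^{2r}\big]}{2r(2r-1)}.$$

Condition on $\Omega$ and take $U_t=(\mathcal M,\chi_{<t})$. Each $S_t$ is $\chi_t$ times an independent sign of mean $\rho$, so $\mathbb E[S_t\mid U_t]=\rho\,\mathbb E[\chi_t\mid U_t]$. The series gives $I(S_t;U_t)\le\rho^2I(\chi_t;U_t)$. By the chain rule and data processing,

$$I(S;\mathcal M)=\sum_tI(S_t;\mathcal M,S_{<t})\le\sum_tI(S_t;U_t)\le\rho^2\sum_tI(\chi_t;U_t)=\rho^2I(\chi;\mathcal M).$$

Averaging over $\Omega$ gives $\mathrm{KL}(P_\rho\,\|\,P_0)\le\rho^2I$.

Choose $\rho^2=1/(2(1+I))$. By Pinsker's inequality, the total variation distance between $P_\rho$ and $P_0$ is at most $1/2$. The two gradients differ by $\beta\rho/2$. Under one of the two laws, any estimate therefore errs by at least $\beta\rho/4$ with probability at least $1/4$. Its mean squared error is at least $\beta^2\rho^2/64=\beta^2/(128(1+I))$. ∎
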